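# Local Mixed Equilibria of Zero-Sum Games Lie Between UEOPL and CLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategy generation methods for continuous games assume global best responses, but they are often run with local solvers. Such solvers can certify a *local equilibrium*: a pair of mixed strategies satisfying first-order optimality conditions for the transport of probability mass. We study the complexity of finding one in two-player zero-sum games on cubes, with polynomially bounded smoothness constant and inverse-polynomial accuracy. In this regime the pure version is known to be PPAD-complete. We prove that the mixed version reduces to CLS = PPAD ∩ PLS, and that it is UEOPL-hard already for explicit polynomials of degree four. It is therefore at least as hard as simple stochastic games and P-matrix linear complementarity. For games given by an oracle, we prove that both bounds are strict under deterministic black-box Turing reductions.

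## 1 Introduction

In a continuous game the players choose points of compact sets, and equilibria generally require randomization. Kroupa and Votroubek [16] proved that their multiple oracle algorithm finds an approximate equilibrium of every such game, extending the double oracle method [1,18]. Their theorem needs globally optimal best responses, whereas their non-polynomial examples are solved with a local optimizer. They name high-dimensional strategy spaces as the next target. Three obstacles arise there.

- Computing a global best response is NP-hard even for polynomial utilities.
- A gradient-based solver certifies only first-order optimality.
- Finding a first-order optimal pair of *pure* strategies is PPAD-complete, even in smooth zero-sum games on cubes at inverse-polynomial accuracy.

The last result is due to Bernasconi and Castiglioni [3], following Daskalakis, Skoulakis and Zampetakis [6], who allowed joint constraints. An exponential query lower bound appears in [4]. These results concern pure strategies. Strategy generation returns mixtures, so the question relevant to it is how hard first-order optimality is when mixing is allowed.

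Earlier positive results change the problem or add assumptions. Jin, Netrapalli and Jordan [15] give one player a global oracle. Mangoubi and Vishnoi [17] replace one player by a greedy procedure. Oliehoek et al. [19] define mixed equilibria relative to a given resource-bounded oracle. Wang and Chizat [21] prove local convergence of a particle method near a nondegenerate equilibrium.

We write LocalEq for the mixed problem in smooth two-player zero-sum games on cubes, with the smoothness constant and the inverse accuracy given in unary. We prove three results.

1. LocalEq reduces to a problem in CLS (Theorem 1). Unlike the pure problem, it is not PPAD-hard unless PPAD ⊆ PLS.
2. It is UEOPL-hard for polynomials of degree four (Theorem 2).
3. For oracle inputs and deterministic black-box Turing reductions, it is strictly harder than UEOPL and strictly easier than CLS (Theorem 3).

Göös et al. [12] separated these two classes in the black-box model. We know of no earlier natural problem proved to lie strictly between them in that model.

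## 2 Basic Notions

The strategy sets are $X=Y=[0,1]^d$. Player 1 maximizes and player 2 minimizes $u\colon X\times Y\to[0,1]$, whose gradient is $L$-Lipschitz in the Euclidean norm, with $L\ge1$. Thus
$$|u(w')-u(w)-\langle\nabla u(w),w'-w\rangle|\le \tfrac L2\|w'-w\|^2. \tag{1}$$
A coordinate step of length $1/2$ in (1) shows that all partial derivatives are bounded by $3L$. Mixed strategies have finite supports and are given as lists. The expected utility is $U$.

We use PLS and PPAD in their standard meanings. PPAD contains the problem of finding an almost fixed point of a polynomial-time computable Lipschitz self-map of a cube [8], and CLS = PPAD ∩ PLS [9].

The following problem, **EOPL**, is CLS-complete [11]. Its nodes are pairs $(t,\ell)\in\{0,\dots,N-1\}^2$, where $t$ is the *time*, or *row*. Each node may point to a successor in the next row and a predecessor in the previous row. Matching pointers form disjoint paths, one of which starts at $(0,0)$. The task is to find another endpoint of a path.

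We also need a problem without predecessor pointers. In **Line($W$)**, with $W$ in unary, a node consists of a time $t<N=2^k$ and a binary label. A circuit decides whether a node is *valid* and, if so, names its successor in the next row. The start node $(0,0)$ is valid. A *sink* is a valid node that lies in the last row or has an invalid successor. A solution is a sink, or $W+1$ valid nodes in one row.

The class UEOPL [10] consists of the problems reducible to **UniqueEOPL**. It contains P-matrix linear complementarity, parity games and simple stochastic games. An instance has successor, predecessor and potential circuits $S,P,\phi$, with $S(0)\ne0=P(0)$ and $\phi(0)=0$. Its solutions include:

- any $v$ with $P(S(v))\ne v$;
- any $v\ne S(v)$ with $\phi(S(v))\le\phi(v)$;
- any distinct $v,w$ with $w\neq S(w)$ and $\phi(v)\le\phi(w)<\phi(S(v))$.

In the oracle version of a problem, the input functions are available only through queries. A *black-box reduction* is a deterministic procedure making polynomially many adaptive queries and calls to the target problem. Each called instance has polynomial size, and its functions are evaluated with polynomially many queries. The output must be correct for every choice of correct answers to the calls. Other computation is free. For EOPL and Line(2) on an $N\times N$ grid, "polynomial" means polynomial in $\log N$.

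The next fact is a standard subdivision argument; compare [10].

**Lemma 1.** *UniqueEOPL reduces to Line(1) by a polynomial-time black-box reduction.*

*Proof.* Declare $(t,v)$ valid if $\phi(v)\le t<\phi(S(v))$. Its successor has label $v$ if $t+1<\phi(S(v))$, and label $S(v)$ otherwise. If $(0,0)$ is invalid, then $0$ is a solution. Two valid nodes in one row give a solution of the third kind.

At a sink $(t,v)$, the point $w=S(v)\ne v$ satisfies $\phi(S(w))\le\phi(w)$. If $S(w)\ne w$, it is a solution. Otherwise $P(w)$ cannot equal both $v$ and $w$, so one of them is a solution. ∎

## 3 Local Optimality of Mixed Strategies

Define the first-order gaps
$$g_1(x,q)=\max_{z\in X}\langle\nabla_xU(x,q),z-x\rangle,\qquad g_2(p,y)=\max_{z\in Y}\langle\nabla_yU(p,y),y-z\rangle .$$
A profile $(p,q)$ is an *$\epsilon$-local equilibrium* if $\mathbb E_{x\sim p}\,g_1(x,q)\le\epsilon$ and $\mathbb E_{y\sim q}\,g_2(p,y)\le\epsilon$. For pure strategies this is the usual notion of a stationary point [4].

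In **LocalEq** we are given $d,L,1/\epsilon$ in unary and a polynomial-time procedure evaluating $u$ and $\nabla u$ at rational points. The assumptions of Section 2 are promised. The task is to find an $\epsilon$-local equilibrium.

Kroupa and Votroubek compare mixed strategies by optimal transport. In terms of the quadratic Wasserstein distance $d_2$, local equilibrium is the Nash condition relaxed by a transport cost.

**Proposition 1.** *Let $0<\epsilon\le1$. In an $\epsilon$-local equilibrium, a player who switches from $p$ to $p'$ gains at most $\epsilon+\frac L2d_2(p,p')^2$. Conversely, if this holds for both players with $\epsilon^2$ in place of $\epsilon$, then the profile is a $(1+Ld)\epsilon$-local equilibrium.*

*Proof.* Integrate (1) over an optimal coupling. For the converse, move each atom a fraction $\epsilon$ of the way to the maximizer in its gap. Then $d_2^2\le d\epsilon^2$, and the gain is at least $\epsilon$ times the mean gap, minus $Ld\epsilon^2/2$. ∎

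Call a profile *$\kappa$-clean* if the following holds at every atom of either player. Whenever that player's expected utility has partial derivative above $\kappa$ (below $-\kappa$), the coordinate is at its upper (lower) endpoint.

**Lemma 2.** *Let $\epsilon<1/16$. Delete from an $\epsilon$-local equilibrium all atoms with gap above $\sqrt\epsilon$, and renormalize. Move every coordinate within $\epsilon^{1/4}$ of an endpoint to that endpoint. The result is $O(L\sqrt d\,\epsilon^{1/4})$-clean.*

*Proof.* Each player loses mass at most $\sqrt\epsilon$, so the two operations change derivatives by $O(L\sqrt d\,\epsilon^{1/4})$. A coordinate that can still move in some direction originally had room $\epsilon^{1/4}$ in that direction. Its original derivative in that direction was therefore at most $\epsilon^{1/4}$. ∎

## 4 Main Results

### 4.1 A local search algorithm

For a point $x$ and a mixed strategy $q$, put
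$$M_{x,q}(z)=U(x,q)+\langle\nabla_xU(x,q),z-x\rangle-L\|z-x\|^2,\qquad V(x,q)=\max_{z\in X}M_{x,q}(z).$$
This is a linearized form of the Moreau envelope used in [7,15]. The maximizer is $x^+=\Pi(x+\nabla_xU(x,q)/(2L))$, where $\Pi$ projects onto the cube. By (1) and strong concavity,
$$0\le V(x,q)\le1,\qquad M_{x,q}(z)\le V(x,q)-L\|z-x^+\|^2. \tag{2}$$
Let $y^+=\Pi(y-\nabla_yu(x,y)/(2L))$, and let $q^+$ be the law of $y^+$ for $y\sim q$. Write
$$\xi=\|x^+-x\|,\qquad \sigma=\big(\mathbb E_q\|y^+-y\|^2\big)^{1/2}.$$

Failure of stationarity for *either* player can be used to decrease $V$.

**Lemma 3.**

1. *The profile $(\delta_x,q)$ is a $5L\sqrt d\max(\xi,\sigma)$-local equilibrium.*
2. *If $\sigma\ge\xi$, then $V(x,q^+)\le V(x,q)-L\sigma^2/4$.*
3. *Let $x'=x+(x^+-x)/8$. If $V(x,q)\le v$ and $V(x',q')\le v$, then $V(x,\frac{q+q'}2)\le v-L\xi^2/32$.*

*Proof.* Fix $z\in X$ and put $r=\|z-x^+\|$.

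*Item 1.* For $g=\nabla_xU(x,q)$, the projection inequality gives $\langle g,z-x^+\rangle\le2L\xi\sqrt d$. Also $\langle g,x^+-x\rangle\le3L\sqrt d\,\xi$. Apply the same argument to each atom of $q$ and average.

*Item 2.* The projection inequality and (1) give $U(x,q^+)\le U(x,q)-\frac32L\sigma^2$. The gradient in $x$ changes by at most $L\sigma$. Hence
$$\frac{M_{x,q^+}(z)-V(x,q)}L\le-r^2-\tfrac32\sigma^2+\sigma(\xi+r)\le-\frac{\sigma^2}4 .$$

*Item 3.* Put $w=z-x$ and $e=x^+-x$. At $z$, the linearizations of $U(\cdot,q')$ at $x$ and at $x'$ differ by at most $L(\xi^2/128+\xi\|w\|/8)$. Since $\langle w,e\rangle\ge\xi^2-\xi r$ and $\|w\|\le\xi+r$,
$$\frac{M_{x,q'}(z)-v}L\le\Big\|w-\frac e8\Big\|^2-\|w\|^2+\frac{\xi^2}{128}+\frac{\xi\|w\|}8\le-\frac{13\xi^2}{128}+\frac{3\xi r}8 .$$
By (2), $(M_{x,q}(z)-v)/L\le-r^2$. The two bounds sum to at most $-17\xi^2/256$, and $M$ is affine in $q$. ∎

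Set $\tau=\epsilon/(5Ld)$ and $\theta=L\tau^2/64$. The function $V$ is Lipschitz in $x$, in the atoms and in the weights, with constants polynomial in $L$ and $d$. Fix a grid of inverse-polynomial mesh so fine that rounding $x$, or a strategy with at most $d+2$ atoms, changes $V$ by at most $\theta/4$.

A *response of rank $j$* at a grid point $x$ is a strategy $q$ with at most $d+2$ grid atoms and with grid weights, such that $V(x,q)\le1-j\theta$. This condition can be checked in polynomial time. By (2), $\delta_0$ has rank $0$ everywhere, and no rank exceeds $1/\theta$.

To *compress* $q$ at $x$, reduce it to at most $d+2$ atoms while preserving $U(x,q)$ and $\nabla_xU(x,q)$, and then round. The reduction is Carathéodory's, and Gaussian elimination performs it in polynomial time.

> **Algorithm 1**
>
> **Input:** an instance of LocalEq. **Output:** an $\epsilon$-local equilibrium.
>
> Start with a stack containing $(0,\delta_0,0)$, and repeat the following steps.
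>
> 1. Let $(x,q,j)$ be the top entry. Compute $\xi$ and $\sigma$.
> 2. If $\max(\xi,\sigma)\le\tau$, return $(\delta_x,q)$.
> 3. If $\sigma\ge\xi$, replace the entry by $(x,\operatorname{compress}(q^+),j+1)$. Otherwise push $(x',\delta_0,0)$, where $x'$ is $x+(x^+-x)/8$ rounded to the grid.
> 4. While the top entry $(x',q',j)$ has the same rank as the entry $(x,q,j)$ below it, replace both by $(x,\operatorname{compress}(\frac{q+q'}2),j+1)$.

Turning a verifiable recursion stack into a PLS instance is an idea of Harsha, Mitropolsky and Rosen [13].

**Theorem 1.** *LocalEq reduces to a problem in CLS by a polynomial-time black-box reduction. The solution obtained has one atom for player 1 and at most $d+2$ atoms for player 2.*

*Proof.* Call a nonempty stack *admissible* if three conditions hold:

- each entry contains a response of the stated rank at its point;
- ranks strictly decrease towards the top;
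- each entry below the top satisfies $\xi>\max(\sigma,\tau)$, and the point of the next entry is its $x'$.

Admissible stacks have polynomial size and can be recognized in polynomial time.

Every iteration that does not return preserves admissibility. Indeed, Lemma 3 lowers the bound on $V$ by at least $2\theta$ in each replacement, and rounding costs at most $\theta/2$. Step 3 increases the sum of $2^j$ over all entries, and Step 4 preserves this sum.

Use the sum as a potential. Give inadmissible strings potential zero and map them to the initial stack. This is a PLS instance whose local optima are stacks on which Step 2 returns. By Lemma 3, each of them yields an $\epsilon$-local equilibrium.

Next, on pure profiles the map $(x,y)\mapsto(x^+,y^+)$ is Lipschitz and polynomial-time computable. Finding a point that it moves by at most $\tau$ is in PPAD, and Lemma 3 makes such a point a solution. Solving either one of the two constructed instances is a problem in PPAD ∩ PLS = CLS. ∎

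### 4.2 Hardness of quartic games

We encode Line($W$) in a game whose strategies store nodes at dyadic checkpoints. Such checkpoints go back to Bennett [2] and were used for CLS in [14]. The new difficulty is that a mixture may spread its mass over unrelated configurations. Our payoffs force both players to agree on a single sequence of checkpoint times.

**Tokens.** Nodes are $n$-bit strings, also read as integers. Put $h_i=2^{k-i}$. A *token* of level $i\in\{0,\dots,k\}$ is a pair $(i,t)$, where $t<N$ is a multiple of $h_i$. The token $(i-1,t)$ has left child $(i,t)$ and right child $(i,t+h_i)$. Set
$$a=4k,\qquad a_i=4(k+1-i),\qquad\eta=1/(4a).$$
Let $A(\alpha,\alpha')$ equal $a_i$ if $\alpha$ is a level-$i$ child of $\alpha'$, equal $2a$ if $\alpha$ is the right sibling of $\alpha'$, and equal $0$ otherwise. The *reward* of $\alpha$ against a nonnegative mass function $\nu$ is
$$R_\nu(\alpha)=-1+\sum_{\alpha'}\nu(\alpha')\big(A(\alpha,\alpha')-A(\alpha',\alpha)\big). \tag{3}$$

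Choose $m,K,1/\gamma,1/\gamma',1/\kappa$ in this order. Each is a sufficiently large polynomial in the input size and the preceding parameters. In this subsection $O(\cdot)$ hides factors polynomial in the input size and $m$ only.

Two distinct $n$-bit integers are congruent modulo fewer than $n$ primes. The fraction of the first $m$ primes modulo which they are congruent therefore tests equality with error at most $n/m$. This fraction is bilinear in the indicators of the residues. Hence, for fixed levels, $A(\alpha,\alpha')$ is within $2an/m$ of a bilinear form in two bit vectors computed separately from $\alpha$ and $\alpha'$.

**Registers.** Each player has one register for every level $1\le i\le k$ and every residue class modulo each of the first $m$ primes. The register *accepts* the valid nodes in that class whose time $t$ is a multiple of $h_i$. In this register, such a node represents the token $(i,t)$.

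Each register has a NAND circuit which, from a node $v$, computes:

- the bit vectors needed for the bilinear forms;
- for each register $r$, an *offer*, namely the sum of $2v'-\mathbf 1$ over those $v'\in\{v,\text{successor of }v\}$ that $r$ accepts;
- on its last wire, the bit saying whether the register accepts $v$.

Offers are represented as linear functions of output wires.

The variables of a register are a *control* $c\in[0,2]$, wires $\zeta_1,\dots,\zeta_G\in[0,1]$ in topological order, and *helpers* $e_{n+1},\dots,e_G\in[0,1]$. The input is $z=(\zeta_1,\dots,\zeta_n)$. For a gate $g$ reading wires $j,j'$, put
$$f_g=1-\zeta_j\zeta_{j'},\qquad E_g=\zeta_g(1-f_g)+(1-\zeta_g)f_g.$$
Set $E_g=0$ for $g\le n$, and define
$$\Lambda_g=\sum_{j\le g}\big(\zeta_j(1-\zeta_j)+E_j\big),\qquad\Lambda=\Lambda_G+1-\zeta_G,\qquad\Psi=\sum_{g>n}e_g(2-E_g-K\Lambda_{g-1}).$$
Each level $i$ also has a slack variable $s_i\in[0,1]$, and $C_i$ denotes the sum of its controls. Finally, each player has a constant *root register* of level $0$, with control $1$ and with the wires of the start node.

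**The game.** Primed controls belong to $y$. Let $A_{rr'}$ be the bilinear form applied to register $r$ of $x$ and register $r'$ of $y$. Let $O_{rr'}$ be the offer of the latter to the former. Define
$$\begin{aligned}\Theta(x,y)={}&\sum_{r,r'}c_rc'_{r'}A_{rr'}+\gamma\sum_{r,r'}c'_{r'}\langle O_{rr'},z_r\rangle-\sum_rc_r(1+K\Lambda^{r})\\&-K\sum_{i=1}^k(C_i+s_i-1)^2+\gamma'\sum_r\Psi^{r},\end{aligned}$$
where $r'$ includes the root register and $r$ does not. The utility
$$u(x,y)=\Theta(x,y)-\Theta(y,x)$$
is a polynomial of degree four. Affine rescaling brings it to the form of Section 2 and changes parameters only polynomially.

We will use the following property.

> (S) If $\Lambda_g=O(1/K)$, then the first $g$ wires are within $O(1/K)$ of a correct Boolean computation. The derivative of $\Lambda_g$ in each of these wires, in the direction of its Boolean value, is at most $-1/2$. The same holds for $\Lambda$, with an accepting computation.

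Indeed, the terms $\zeta_j(1-\zeta_j)$ force proximity to a vertex. At that vertex $\Lambda_g$ is an integer smaller than $1$, hence zero. There, the terms $\zeta_j(1-\zeta_j)$ have inward derivative $1$. All other terms are at their minimum, so their inward derivatives are nonnegative. The Lipschitz bound on the gradient completes the argument.

Fix a $\kappa$-clean profile $(p,q)$. By symmetry, the statements below also hold with the players exchanged. For an atom $x$ of $p$, define the *price* $\rho_i=2K(C_i+s_i-1)$.

**Lemma 4.** *Every atom $x$ of $p$ has the following properties.*

1. *We have $\rho_i\ge-\eta$ and $C_i\le1+\eta$. If $\rho_i>\eta$, then $C_i\ge1$.*
2. *A register with positive control is within $O(1/K)$ of the computation on an accepted node. We say that it **holds** this node and its token.*
3. *Let $\nu(\alpha)$ be the expected total control, under $q$, of the registers holding $\alpha$. If $x$ holds a token $\alpha$ of level $i\ge1$, then $R_\nu(\alpha)\ge\rho_i-\eta$.*

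*Proof.* The derivative in $s_i$ is $-\rho_i$. If $\rho_i<-\kappa$, then $s_i=1$, which gives the contradiction $\rho_i\ge0$. If $\rho_i>\kappa$, then $s_i=0$ and $C_i\ge1$.

If $c_r>0$, the derivative in $c_r$ is at least $-\kappa$, so $K\Lambda^r+\rho_i\le O(1)$. Together with (S), this proves Items 1 and 2.

For a register within $O(1/K)$ of an accepted node representing $\alpha$, we now obtain
$$\Big|\frac{\partial U(x,q)}{\partial c_r}-\big(R_\nu(\alpha)-\rho_i-K\Lambda^r\big)\Big|\le\frac{16an}m+O(1/K+\gamma)\le\frac\eta2 . \tag{4}$$
Here we used that each level of the opponent has total control at most $2$. Item 3 follows. ∎

Let $\mu$ be the corresponding mass function of $p$. Let $\mathcal L$ be the set of all nodes held in atoms of $p$ or $q$, together with their successors. *Assume that $\mathcal L$ contains no solution of Line($W$).*

**Lemma 5.** *The parent of every held token of positive level has mass at least $1/(2a)$ under $\mu$ or $\nu$. Consequently $|\mathcal L|\le34akW$.*

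*Proof.* Held tokens of positive level have reward at least $-2\eta\ge-1/2$. For a left child, the only positive term of (3) comes from its parent, which proves the claim. For a right child the same reasoning applies, unless its left sibling is held. In that case apply it to the sibling.

Each level has at most $8a$ tokens of this mass. Thus each positive level has at most $16a$ held tokens, and each token is represented by at most $W$ nodes. ∎

The mass with which $q$ *offers* a node $v$ is the expected total control of the registers holding either $v$ or a node whose successor is $v$. The mass with which it offers a time is the sum over all nodes of that time.

**Lemma 6.** *If $q$ offers time $t$ with mass at least $\eta$, then $R_\nu(i,t)\le\rho_i+\eta$ for every token $(i,t)$ with $i\geq 1$ and every atom of $p$.*

*Proof.* Some node $v$ of time $t$ is offered with mass at least $\eta/W$. By Lemma 5 and the choice of $m$, we have $m>n|\mathcal L|$. Hence one of the primes separates $v$ from all other members of $\mathcal L$. So some register $r$ of level $i$ accepts $v$ and no other member of $\mathcal L$.

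Consider the derivative of $U$ in an input wire of $r$, in the direction of the corresponding bit of $v$.

- The offers to $r$ contribute at least $\gamma(\eta/W-O(1/K))$.
- The terms containing $c_r$ contribute a nonnegative amount. If $c_r>0$, then $r$ holds a member of $\mathcal L$, necessarily $v$, and (S) gives at least $c_r(K/2-O(1))$.
- The helper terms contribute at least $-O(\gamma'K)$.

The sum exceeds $\kappa$, so $z_r=v$.

Suppose inductively that the wires before $g$ have exactly their correct values. The derivative in $e_g$ is $\gamma'(2-E_g)\ge\gamma'$, so $e_g=1$. This helper contributes $\gamma'$ to the derivative in $\zeta_g$ towards its correct value.

If a later helper $e_j$ is positive, then $\Lambda_{j-1}\le3/K$. By (S), it contributes at least $\gamma'e_j(K/2-O(1))\ge0$. The terms containing $c_r$ again contribute a nonnegative amount. Hence $\zeta_g$ is correct.

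Therefore $\Lambda^r=0$. Since $c_r\le1+\eta<2$, the derivative in $c_r$ is at most $\kappa$, and (4) finishes the proof. ∎

**Theorem 2.** *Line($W$) reduces in polynomial time to LocalEq for explicit polynomials of degree four. In particular, this case of LocalEq is UEOPL-hard. There is also a black-box reduction from Line($W$) to the oracle version of LocalEq.*

*Proof.* Take an inverse-polynomial $\epsilon$ for which Lemma 2 produces a $\kappa$-clean profile. From an $\epsilon$-local equilibrium, round the inputs of all registers and add the successors of the valid nodes obtained. The resulting list contains $\mathcal L$ and can be searched for a solution. It remains to refute the assumption that $\mathcal L$ contains none.

We construct a path from the root of the token tree to a leaf, with two properties.

- (a) Under both $\mu$ and $\nu$, each token on the path has mass at least $1-\eta$, and the rest of its level has mass at most $\eta$.
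- (b) Whenever the path turns left, each player offers the time of the right sibling with mass less than $\eta$.

The root satisfies (a). Suppose that the path has reached $(i-1,t)$, and let $\alpha,\beta$ be its left and right children. By Lemma 5, no other token of level $i$ is held. Without the sibling term in (3), each child has reward at least
$$-1+a_i(1-\eta)-a_{i+1}(1+\eta)\ge2 .$$

If $\nu(\beta)\ge\eta$, then Lemma 6 applies to $\beta$, whose reward is at least $2$. Otherwise $R_\nu(\alpha)\ge2-2a\eta\ge1$, and Lemma 6 applies to $\alpha$, because its time is offered by the parent. In both cases every atom of $p$ has $\rho_i>\eta$, and hence $C_i\ge1$. The same holds for $q$. Consequently
$$R_\nu(\beta)-R_\nu(\alpha)\ge2a\big(\nu(\alpha)+\nu(\beta)\big)-a(1+\eta)\ge1,$$
and likewise for $\mu$.

Suppose that one player, say $q$, offers the time of $\beta$ with mass at least $\eta$. By Lemmas 4 and 6, no atom of $p$ holds $\alpha$. Then $\mu(\beta)\ge1$, and the same argument shows that no atom of $q$ holds $\alpha$. We continue to $\beta$.

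If neither player makes such an offer, both have mass less than $\eta$ on $\beta$, and we continue to $\alpha$. Either choice preserves (a) and (b).

Let $(k,t)$ be the leaf reached. No held node is a sink, so $t<N-1$, and time $t+1$ is offered with mass at least $1-\eta$. But $t+1$ is the time of the right sibling at the last left turn. This contradicts (b). Lemma 1 now gives UEOPL-hardness.

For the oracle version, allow gates that return one bit $F$ of an oracle answer. For such a gate with input wires $w$, use
$$f_g(w)=F(\operatorname{round}(w))\prod_j(2w_j-1)^2;$$
compare the interpolation in [4]. This function takes values in $[0,1]$, agrees with $F$ at the vertices, and has a gradient with polynomial Lipschitz constant. It is evaluated with one query. The correctness proof used no other property of $f_g$. ∎

### 4.3 Strictness of both bounds

In the next two proofs we answer the queries and calls of a supposed reduction so that its output is wrong. The grid size $N$ is a large power of two, and *small* means bounded by a polynomial in $\log N$. A small number $D$ bounds the number of steps of the reduction, the sizes of its calls, and the number of queries in each evaluation that we use.

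The first proof exploits the fact that EOPL allows parallel paths. Responses computed from different continuations of one path can then coexist in a single mixed strategy.

**Lemma 7.** *There is no black-box reduction from EOPL to LocalEq.*

*Proof.* We maintain a set $C$ of disjoint paths, initially the single path $(0,0),\dots,(N/2,0)$. Its endpoints other than $(0,0)$ are *loose ends*. We also maintain a set $Q$ of nodes, containing no loose end, whose incident edges will never change. Each step will add a small number of edges and elements of $Q$, with all new edges at small distance from row $N/2$.

To answer a query at a loose end, first extend it to a node outside $C\cup Q$. In every case, answer according to $C$ and add the queried node to $Q$. We also query the final output, so that it is not a solution of the final input $C$. It remains to answer a call with parameters $d,L,\epsilon$.

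Restrict both players to the grid of mesh $\lambda=1/\lceil Ld/\epsilon\rceil$. A point has at most $\Delta=2d+1$ *neighbors*, namely itself and the points one coordinate step away. Its *regret* is the largest gain from moving to a neighbor. By (1), its gap is at most $d(\text{regret}/\lambda+L\lambda/2)$. It therefore suffices to make both mean regrets at most $14\delta$, where $\delta=1/\lceil28d/(\epsilon\lambda)\rceil$. Define the small integers
$$M=(\Delta/\delta)^2,\quad T=M^2\Delta^2D,\quad H=8T,\quad J=2/\delta^2,$$
$$R_0=H(1/\delta+1),\qquad R=R_0+(J+1)D .$$

*Step 1: random continuations.* Put $C_0=C$. Obtain $C_{r+1}$ by extending every loose end of $C_r$ by one edge, to a uniformly random unused node outside $Q$. A node added in round $r$ has *age* $r$. A *history* of length $r$ is a sequence $(C_0,\dots,C_r)$. Put $\omega=C_R$, and let $u^\omega$ be the utility of the called game on input $\omega$, clipped to $[0,1]$.

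Given a history of length $r$, a fixed node outside $C_r$ belongs to $\omega$ with probability at most $\beta$, where $N\beta$ is small. This implies the following fact.

> (F) Consider an evaluation whose arguments are determined by the history up to round $r\le R-D$. With probability at least $1-D\beta$, its run on $\omega$ queries no loose end and agrees with a run determined by the history up to round $r+D$.

To see this, answer its $i$th query using $C_{r+i}$. That query is determined by the history up to round $r+i-1$. If it lies in $C_{r+i-1}$, its answer is final. Otherwise it lies outside $\omega$ with probability at least $1-\beta$.

*Step 2: an auxiliary game.* For a history $h$ of length at most $R_0$, consider the following finite zero-sum game. Player 1 chooses a grid point $x$. Player 2 sees the history up to round $R_0$ and chooses $j\in\{0,\dots,J\}$. Player 2 then sees $jD$ further rounds and chooses a grid point $y$. The payoff is $\mathbb E[u^\omega(x,y)+j\delta\mid h]$, and the value $v(h)$ lies in $[0,1]$.

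Among histories of length $sH$, with $0\le s\le1/\delta+1$, choose $h$ maximizing $v(h)-s\delta$. Then $s\le1/\delta$, and every extension $h'$ by $H$ rounds has $v(h')\le v(h)+\delta$. From now on we condition on $h$ and write $v=v(h)$.

Let $p$ be optimal for player 1 at $h$. Let $\pi$ be the strategy of player 2 that plays optimally for whichever $h'$ occurs. Under $\pi$,
$$\mathbb E[u^\omega(z,y)+j\delta\mid h']\le v+\delta\quad\text{for all grid points }z\text{ and all }h'. \tag{5}$$
In particular, $\Pr(j=J)\le2/(J\delta)=\delta$.

When $j<J$, player 2 could deviate by viewing $D$ more rounds and moving to the neighbor of $y$ that is best against $p$, as judged by the runs in (F). The extra rounds cost $\delta$, and misjudgment costs at most $2\Delta D\beta$ in expectation. The resulting payoff is still at least $v$, since $p$ is optimal. Together with (5), this gives
$$\mathbb E[\text{regret of }y\text{ against }p\text{ in }u^\omega]\le3\delta+2\Delta D\beta\le4\delta. \tag{6}$$

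Now let $sH<n\le(s+1)H$. Let $G(z)$ and $c$ be the conditional expectations of $u^\omega(z,y)$ and $j\delta$, given the history up to round $n$. By (5), $G(z)+c\le v+\delta$ for every $z$. For an independent $x\sim p$ we have $\mathbb E[G(x)+c]\ge v$. Thus
$$\mathbb E\big[\max_zG(z)-G(x)\big]\le\delta. \tag{7}$$

*Step 3: sampling.* Sample the history up to round $n$. Conditionally on it, sample $M$ independent copies $(\omega_b,y_b)$. Independently sample $x_1,\dots,x_M$ from $p$. For all $a,b$, evaluate the utility on $\omega_b$ at every pair consisting of a neighbor of $x_a$ and a neighbor of $y_b$. This takes at most $T$ queries.

Using these values, compute the mean regrets of the two uniform distributions on the samples. Each empirical payoff has expected error at most $1/(2\sqrt M)$. Sampling therefore adds at most $\Delta/\sqrt M=\delta$ to each expected regret. By (6) and (7), the two mean regrets sum to at most $14\delta$ with probability at least $1/2$.

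The law of $(x_a,\omega_b,y_b)$ does not depend on $n$. By averaging, we can choose $n$ so that a node of age $n$ or $n+1$ is queried with probability at most $2T/H=1/4$. By (F), a loose end is queried with probability at most $T\beta$. Finally, with probability at most $3TM\beta$, some node outside $C_n$ is queried or revealed in one copy and lies on a path of another copy.

For large $N$, there is thus an outcome satisfying the regret bound in which none of these three events occurs.

*Step 4: gluing.* Add the revealed edges to $C$ and the queried nodes to $Q$. No edge of round $n+1$ was revealed. Earlier edges are common to all copies. Later revealed edges of one copy avoid every node queried or revealed in the others.

The result is therefore a set of disjoint paths that agrees with all the evaluations, and no queried node is a loose end. On the final input, the sampled profile has mean regrets at most $14\delta$. It is a correct answer to the call. ∎

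The second proof uses the classical method of finding unambiguous certificates with few queries [5,20].

**Lemma 8.** *There is no black-box reduction from Line(2) to Line(1).*

*Proof.* We maintain a *frontier* row $f$, initially $0$, with exactly one valid node. Earlier rows are completely fixed and contain no solution. A queried node beyond the frontier is declared invalid. When the frontier node is queried, it receives a fresh successor, whose row becomes the frontier.

Each call will advance the frontier by at most $R+1$ rows, where $R=8D^3$, and will declare a small number of nodes beyond the new frontier invalid. At the end we query the output nodes and extend a single line to the last row. The output is then wrong.

Consider a call. A *continuation* is an input agreeing with everything fixed before the call and consisting of a single line from row $f$ to the last row. A run *mentions* the nodes it queries and the successors it receives, the latter as valid. A *certificate* for a node of the called instance is an accepting run of its validity test on a continuation that mentions no valid node beyond row $f+R$. Two runs *clash* if they give different answers for some node or disagree on its validity.

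*Case 1: two distinct nodes of the same time have certificates that do not clash.* Declare valid the nodes that these certificates mention as valid, at most two per row, and adopt all their answers. Put a fresh valid node into each row up to $f+R+1$ that has none. Direct every unspecified pointer before that row to a valid node of the next row. Row $f+R+1$ is the new frontier, and the two nodes answer the call.

*Case 2: all distinct certificates of the same time clash.* This covers the remaining situation, since distinct runs of one test always clash. Given a time $t$, repeatedly choose a certificate of that time which does not clash with the answers so far, and query every node it mentions. If it still does not clash, we have found a valid node. If no certificate remains, report failure.

Any certificate chosen later clashes with the current one at a node that was unqueried before the current round. A certificate mentions at most $2D$ nodes, so there are at most $2D+1$ rounds.

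Binary search now finds a valid node $w$ of the called instance that lies in the last row, or whose next time produces failure. In the second case, compute and test the successor of $w$. All of this takes at most $R$ queries, answered by the rule above. An accepting test would therefore be a certificate consistent with the answers, contradicting failure. Hence $w$ is a sink and answers the call. ∎

**Theorem 3.** *For oracle inputs and deterministic black-box Turing reductions, the following hold.*

1. *UniqueEOPL reduces to LocalEq, but LocalEq does not reduce to UniqueEOPL.*
2. *LocalEq reduces to a problem in CLS, but the CLS-complete problem EOPL does not reduce to LocalEq.*

*Proof.* *Item 1.* The reduction follows from Lemma 1 and Theorem 2. A converse would give the chain Line(2) → LocalEq → UniqueEOPL → Line(1), contrary to Lemma 8.

*Item 2.* Combine Theorem 1 with Lemma 7. ∎

## 5 Conclusions and Future Research

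Mixing gives smooth two-player zero-sum games a local search structure that the pure problem lacks, unless PPAD ⊆ PLS. Nevertheless, a variant of the multiple oracle algorithm that found $\epsilon$-local equilibria of quartic games in time polynomial in the input size and $1/\epsilon$ would solve every problem in UEOPL. Theorems 1 and 2 also show that Line($W$) lies in CLS for unary $W$, although its lines may merge and it has no predecessor pointers.

The separations concern oracle inputs, so they leave open whether the explicit quartic problem is complete for UEOPL or for CLS. We also do not classify the problem at exponentially small accuracy, where the stack of Algorithm 1 may be exponentially long. The complexity of local equilibria in the multiplayer separable network games of [16] is a further question.

## References

1. Adam, L., Horčík, R., Kasl, T., Kroupa, T.: Double oracle algorithm for computing equilibria in continuous games. AAAI (2021)
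2. Bennett, C.H.: Time/space trade-offs for reversible computation. SIAM J. Comput. 18 (1989)
3. Bernasconi, M., Castiglioni, M.: The complexity of min-max optimization with product constraints. arXiv:2602.04665 (2026)
4. Bernasconi, M., Castiglioni, M., Celli, A., Hollender, A.: Min-max optimization requires exponentially many queries. arXiv:2605.13806 (2026)
5. Blum, M., Impagliazzo, R.: Generic oracles and oracle classes. FOCS (1987)
6. Daskalakis, C., Skoulakis, S., Zampetakis, M.: The complexity of constrained min-max optimization. STOC (2021)
7. Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29 (2019)
8. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. 39 (2010)
9. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70 (2023)
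10. Fearnley, J., Gordon, S., Mehta, R., Savani, R.: Unique end of potential line. J. Comput. Syst. Sci. 114 (2020)
11. Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R.: Further collapses in TFNP. CCC (2022)
12. Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R.: Separations in proof complexity and TFNP. FOCS (2022)
13. Harsha, P., Mitropolsky, D., Rosen, A.: Downward self-reducibility in TFNP. ITCS (2023)
14. Hubáček, P., Yogev, E.: Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA (2017)
15. Jin, C., Netrapalli, P., Jordan, M.I.: What is local optimality in nonconvex-nonconcave minimax optimization? ICML (2020)
16. Kroupa, T., Votroubek, T.: Multiple oracle algorithm to solve continuous games. arXiv:2109.04178 (2021)
17. Mangoubi, O., Vishnoi, N.K.: Greedy adversarial equilibrium: an efficient alternative to nonconvex-nonconcave min-max optimization. STOC (2021)
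18. McMahan, H.B., Gordon, G.J., Blum, A.: Planning in the presence of cost functions controlled by an adversary. ICML (2003)
19. Oliehoek, F.A., Savani, R., Gallego, J., van der Pol, E., Groß, R.: Beyond local Nash equilibria for adversarial networks. arXiv:1806.07268 (2018)
20. Tardos, G.: Query complexity, or why is it difficult to separate $\mathrm{NP}^A\cap\mathrm{coNP}^A$ from $\mathrm P^A$ by random oracles $A$? Combinatorica 9 (1989)
21. Wang, G., Chizat, L.: An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280 (2022)
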